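# Limits of Adaptive Stopping in Reward-Free Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RF-UCRL algorithm of Kaufmann et al. (2021) ends reward-free exploration once an upper bound on the estimation error is small. We study how much a better stopping rule can gain. We construct a family of MDPs with $S$ states, $A$ actions and horizon $H$ on which, at accuracy $\varepsilon=1$ and fixed confidence, reward-free exploration takes $\tilde\Theta(SAH^2)$ episodes. On the same family, controlling the estimation error takes the worst-case number $\tilde\Theta(S^2AH^3)$. We then prove that the gain of a factor $SH$ is available in polynomial time if and only if $\mathrm{NP}\subseteq\mathrm{BPP}$. If this inclusion fails, every polynomial-time PAC algorithm needs the worst-case number of episodes on the family. For small $\varepsilon$ we obtain a gap of order $H^2$. Best policy identification on these MDPs is fast for every reward function, in both episodes and running time, so the two problems are separated by computation alone.

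## 1 Introduction

An agent that explores an unknown environment has to decide where to go and when it has seen enough. This paper is about the second decision. We consider an undiscounted episodic Markov decision process (MDP) with states $[S]$, actions $\{0,\dots,A-1\}$ where $A\ge2$, horizon $H$, initial state $s_1$ and transition kernel $P=(p_h(\cdot|s,a))_{h,s,a}$. For a reward function $r$ with values in $[0,1]$, we write
$$V^\pi(P;r)=\mathbb E^{\pi}\Big[\sum_{h=1}^H r_h(s_h,a_h)\Big],\qquad V^\star(P;r)=\max_\pi V^\pi(P;r).$$

In *reward-free exploration* (RFE), introduced by Jin et al. (2020), the agent collects episodes without rewards. It must then provide an $\varepsilon$-optimal policy for every $r$, with probability $1-\delta$. Building on Fiechter (1994), Kaufmann et al. (2021) proposed RF-UCRL, which decides from the data when to stop and uses $\tilde O(SAH^4(S+\log(1/\delta))/\varepsilon^2)$ episodes. For $\varepsilon\le1$, the RF-Express algorithm of Ménard et al. (2021) lowers this to
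$$\tilde O\Big(\frac{SAH^3}{\varepsilon^2}\big(S+\log(1/\delta)\big)\Big).\tag{1}$$
The lower bounds of Domingues et al. (2021) and Ridel and Cohen (2026) show that (1) is the worst-case rate. Further progress must therefore come from stopping earlier on favorable MDPs. Al-Marjani et al. (2023a) achieve this on certain MDPs that are easy to cover. Like RF-UCRL and RF-Express, their algorithm bounds the estimation error of all policies under all rewards.

In this paper, we show that one can stop much earlier than any such bound allows, and that doing so is NP-hard. Our MDPs contain a region that is expensive to learn. Whether some reward function makes it worth learning depends on the satisfiability of a formula encoded in the transitions. An algorithm that stops early has in effect refuted the formula. The resulting lower bound for polynomial-time algorithms matches (1), although the MDPs are statistically easy.

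**Other views on computational hardness.** The closest construction is due to Dann et al. (2018), who show that one particular algorithm, OLIVE, is NP-hard to run in tabular MDPs. Their encoding of 3-SAT, like ours, uses clause states and transitions that draw one of the two literals of a variable. Boone and Maillard (2025) prove hardness results for evaluating a regret lower bound. Kane et al. (2022) prove a computational–statistical gap under linear function approximation. Turning a sample-efficient learner into a refutation algorithm is an idea used by Daniely et al. (2013) for halfspaces. We know of no earlier computational lower bound for tabular RFE.

We borrow the waiting state and the trees from Domingues et al. (2021) and Ridel and Cohen (2026), and the perturbed uniform transitions from Jin et al. (2020). The main new ingredient is Lemma 3, which shows that one branch of the MDP nearly dominates another for all rewards at once.

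**Outline.** Section 2 defines the PAC requirements that we compare. Section 3 presents the algorithm RF-Gap. Section 4 describes the MDPs and proves the upper and lower bounds. Section 5 draws the consequences for the comparison with best policy identification.

## 2 Several PAC Requirements

An algorithm consists of a sampling rule, a stopping time $\tau$ and an output, all possibly randomized.

**Definition 1 (PAC for RFE).** An algorithm is $(\varepsilon,\delta)$-PAC for RFE if, for every kernel $P$, with probability at least $1-\delta$ it stops and outputs a map $r\mapsto\hat\pi_r$ such that $V^\star(P;r)-V^{\hat\pi_r}(P;r)\le\varepsilon$ for all $r$.

Kaufmann et al. take $\hat\pi_r$ to be optimal in the empirical MDP, and mention general planners as an alternative. Our lower bounds cover every planner. Our upper bound uses a pessimistic one. *Best policy identification* (BPI) is the same requirement for a single given $r$.

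**Definition 2 (PAC for estimation).** An algorithm is $(\varepsilon,\delta)$-PAC for estimation if, for every $P$, with probability at least $1-\delta$ it stops and outputs a kernel $\hat P$ such that $|V^\pi(\hat P;r)-V^\pi(P;r)|\le\varepsilon/2$ for all deterministic $\pi$ and all $r$.

RF-UCRL and RF-Express satisfy Definition 1 by way of Definition 2.

**Parameters.** In the theorems, $A,H,\varepsilon,\delta$ and a further parameter $\alpha$ are rational numbers that depend on $S$ and are computable in time polynomial in $S$. The quantities $A$, $1/\varepsilon$ and $\log(1/\delta)$ are at most polynomial in $S$. Let
$$A'=2^{\lfloor\log_2A\rfloor},\qquad D=3+\lceil\log S/\log A'\rceil .$$
We assume that $S$ is large enough and that, for some constant $\eta>0$,
$$4800D\le H\le S^{1-\eta},\qquad 0<\alpha\le\tfrac12,\qquad \varepsilon\le\frac{\alpha H}{600},\qquad\delta\le2^{-10}.\tag{2}$$
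The horizon may thus be logarithmic when $A=2$, and constant when $A$ is a power of $S$. The letters $c,C$ denote positive absolute constants that may change from line to line. The notation $\tilde O$ hides factors polylogarithmic in $S$.

**Definition 3 (efficient algorithm).** An algorithm is efficient if a probabilistic Turing machine runs its sampling and stopping rules for the first $t$ episodes in time polynomial in $S$ and $t$. The computation of the output is unrestricted.

## 3 The RF-Gap Algorithm

RF-Gap applies the stopping and recommendation rules of BPI-UCRL (Kaufmann et al., 2021) to all rewards at once, with different confidence regions.

**Notation.** A *triple* is $j=(h,s,a)$ with $h<H$, and $p_j=p_h(\cdot|s,a)$. We write $pg=\sum_{s}p(s)g(s)$. After $t$ episodes, $n_j$ is the number of visits to $j$, and $n_j(I)$ is the number of those followed by a state in $I$. Let
$$n_j^*(I)=\min\{n_j(I),\,n_j-n_j(I)\},\qquad \beta_t=\big\lceil\log_2(6S^3AH(1+t)/\delta)\big\rceil,\qquad b_j=\beta_t/n_j .$$

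**Confidence bounds.** Let $\mathcal C_j^t$ be the set of distributions $p'$ on $[S]$ such that, for every interval $I\subseteq[S]$,
$$|n_j\,p'(I)-n_j(I)|\le2\Big\lceil\sqrt{\beta_t\,n_j^*(I)}\Big\rceil+\beta_t .$$
The next lemma is proved in Appendix A.

**Lemma 1.** The event $\mathcal E=\{\forall t,j:\ p_j\in\mathcal C_j^t\}$ has probability at least $1-\delta/2$. On $\mathcal E$, if $n_j>0$, every $p'\in\mathcal C^t_j$ and every interval $I$ satisfy
$$|p'(I)-p_j(I)|\le4\sqrt{\min\{p_j(I),1-p_j(I)\}\,b_j}+18b_j.\tag{3}$$

Given $r$, set $\overline V_H(s)=\underline V_H(s)=\max_ar_H(s,a)$. For $h<H$, set
$$\overline V_h(s)=\max_a\Big[r_h(s,a)+\max_{p'\in\mathcal C^t_{h,s,a}}p'\overline V_{h+1}\Big],\qquad \underline V_h(s)=\max_a\Big[r_h(s,a)+\min_{p'\in\mathcal C^t_{h,s,a}}p'\underline V_{h+1}\Big].$$
Let $\Delta^t(r)=\overline V_1(s_1)-\underline V_1(s_1)$. Let $\mathcal R$ be the set of reward functions whose values are multiples of $1/\lceil2H/\varepsilon\rceil$.

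**Sampling, stopping and planning.** A *random action* is obtained by drawing a uniform residue modulo $A'$, then a uniform action with that residue. Each action has probability at least $1/(2A)$.

- **Sampling rule.** In each episode, draw a step $\ell$ which is equal to $2$, equal to $H$, or uniform on $[H]$, with probability $1/3$ each. Play action $0$ at steps $2\le h<\ell$, and independent random actions at all other steps.
- **Stopping rule.** $\tau=\inf\{t\ge1:\ \max_{r\in\mathcal R}\Delta^t(r)\le\varepsilon/2\}$.
- **Planning rule.** Round $r$ down to $\tilde r\in\mathcal R$. Return a policy that attains the maxima in the recursion for $\underline V$ with reward $\tilde r$.

We use the standard coupling bound. For any two kernels and any $\pi$ and $r$,
$$|V^\pi(P';r)-V^\pi(P'';r)|\le H\;\mathbb E^{\pi,P''}\Big[\sum_{h<H}\mathrm{TV}(p'_{j_h},p''_{j_h})\Big],\tag{4}$$
where $j_h$ is the triple visited at step $h$ and TV is the total variation distance.

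**Lemma 2 (correctness).** For every kernel, almost surely on $\mathcal E$, RF-Gap stops and returns an $\varepsilon$-optimal policy for every $r$.

*Proof.* By backward induction, $V^\star(P;\tilde r)\le\overline V_1(s_1)$ and $V^{\hat\pi_r}(P;\tilde r)\ge\underline V_1(s_1)$. Hence $\hat\pi_r$ is $\varepsilon/2$-optimal for $\tilde r$. Rounding lowers each value by an amount in $[0,\varepsilon/2]$, so $\hat\pi_r$ is $\varepsilon$-optimal for $r$.

Selecting the optimizing $p'$ at each triple shows that $\overline V_1(s_1)$ and $\underline V_1(s_1)$ are the optimal values of two kernels in $\mathcal C^t=\prod_j\mathcal C_j^t$. Therefore
$$\Delta^t(r)\le2\max_{P'\in\mathcal C^t}|V^\star(P';r)-V^\star(P;r)|.\tag{5}$$
The count of each reachable triple grows linearly almost surely, so $b_j\to0$. By (3), and (4) with $P''=P$, the right-hand side of (5) tends to zero uniformly in $r$. ∎

## 4 Theoretical Guarantees and Lower Bounds

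### 4.1 A Family of MDPs

**Selectors.** A *selector* over a list $U$ of at most $S/2$ states is a deterministic tree that leads, in exactly $D-3$ steps, to an element of $U$ chosen by the agent. To build it, repeat elements until the length of the list is a power of two smaller than $2|U|$. Write this length as a product of $D-3$ nondecreasing powers of two, each at most $A'$, and use these as the branching numbers of the successive levels. Action $a$ leads to child number $a$ modulo the branching number.

A selector has at most $2|U|+D$ internal states. Starting from its root, random actions reach any given node with probability at least $1/(2|U|)$.

**States and transitions.** Let $d=\lfloor S/16\rfloor$, $K=2d$ and $k=\lfloor\sqrt{S/H}\rfloor$. Let $\varphi$ be a formula with $k$ variables and $m\le k$ clauses of three literals each. The MDP has a set $X$ of $K$ states, a state $v_i$ for each variable, and a set of absorbing *sinks*
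$$Z=Y\cup\{z_1,\bar z_1,\dots,z_k,\bar z_k\}.$$
Here $Y=\{1,\dots,K\}$, and $z_i,\bar z_i$ stand for the two literals of variable $i$. The other transitions are as follows.

| State | Next state |
|---|---|
| $s_1$ | $s_{\rm wait}$ with probability $\alpha$, otherwise an absorbing state $s_{\rm out}$ |
| $s_{\rm wait}$ | $s_{\rm wait}$ under action $0$, and $s_{\rm fork}$ under any other action |
| $s_{\rm fork}$ | $s_{\rm L}$ under even actions, and $s_{\rm R}$ under odd actions |
| $s_{\rm L}$ | with probability $\frac1{11}$, a selector over $X$; otherwise a selector over the literals of a uniformly random clause |
| $s_{\rm R}$ | with probability $\frac1{11}$, a selector over $v_1,\dots,v_k$; otherwise a selector over $Z$ |
| $v_i$ | $z_i$ or $\bar z_i$, with probability $\frac12$ each |
| $x\in X$ | under action $a$ at step $h$, a draw from a distribution $q_{h,x,a}$ on $Y$ |

This uses at most $6K+O(kD)<S$ states. The spare states are absorbing and unreachable. We denote the kernel by $P(\varphi,q)$ and call the triples with a state in $X$ *hard*. An agent at $s_{\rm fork}$ at step $h$ can visit $X$ only at step $h+D-1$, and is in a sink at step $h+D$.

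We say that $\varphi$ is *far from satisfiable* if every assignment violates at least $m/10$ clauses. The eight clauses on three variables give an example. Our family is
$$\mathcal M_S=\Big\{P(\varphi,q):\ \varphi\text{ is far from satisfiable, and } q_j(y)\ge\tfrac1{2K}\text{ for all hard }j\text{ and }y\in Y\Big\}.$$
It does not depend on $\varepsilon$ or $\delta$.

### 4.2 Sample Complexity

**Theorem 1.** RF-Gap is $(\varepsilon,\delta)$-PAC for RFE. For every $P\in\mathcal M_S$, with probability at least $1-\delta$, it satisfies $\tau\le C\,T_0\log(SAHT_0/\delta)$, where
$$T_0=\frac{SAH^2D}{\varepsilon}\quad\text{if }\varepsilon\ge8\alpha D,\qquad\qquad T_0=\frac{\alpha S^2AHD^2}{\varepsilon^2}\quad\text{if }\varepsilon<8\alpha D .$$

The lower bounds involve, for a small absolute constant $c_0>0$, the quantity
$$T_1=c_0\,\alpha\,\frac{SAH^3}{\varepsilon^2}\big(S+\log(1/\delta)\big).$$

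**Theorem 2.** Suppose that $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every efficient algorithm that is $(\varepsilon,\delta)$-PAC for RFE, there are infinitely many $S$ for which some $P\in\mathcal M_S$ satisfies $\mathbb P_P(\tau>T_1)>1/2$.

Conversely, if $\mathrm{NP}\subseteq\mathrm{BPP}$, an efficient algorithm has all the guarantees of Theorem 1.

**Theorem 3.** The following bounds hold with no restriction on computation.

(a) Every $(\varepsilon,\delta)$-PAC algorithm for RFE satisfies $\mathbb P_P\big(\tau>c\,SAH^2\log(1/\delta)/\varepsilon\big)\ge3/4$ for every $P\in\mathcal M_S$.

(b) Every $(\varepsilon,\delta)$-PAC algorithm for estimation satisfies $\mathbb P_P(\tau>T_1)\ge3/4$ for some $P\in\mathcal M_S$.

Three choices of parameters illustrate these results, for fixed $\delta$.

- With $\varepsilon=1$ and $\alpha=1/(8D)$, the complexity of RFE on $\mathcal M_S$ is $\tilde\Theta(SAH^2)$. Efficient algorithms need $\tilde\Omega(S^2AH^3)$ episodes.
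- With $\varepsilon\le1$ and $\alpha=1/2$, RF-Gap uses $\tilde O(S^2AH/\varepsilon^2)$ episodes. Efficient algorithms need $\Omega(S^2AH^3/\varepsilon^2)$.
- With $\alpha=1/2$, RF-Gap reaches accuracy $4D$ in $\tilde O(SAH^2)$ episodes. Efficient algorithms need $\Omega(S^2AH)$ even for the coarse accuracy $H/1200$.

In the first two cases, (1) matches the lower bound up to logarithmic factors.

### 4.3 Proof of Theorem 1

The PAC property follows from Lemmas 1 and 2. The sample complexity rests on the next lemma. Although the value of a fixed policy can depend strongly on $q$, the optimal value hardly does.

**Lemma 3.** Let $\varphi$ be far from satisfiable, let $q,q'$ be any families of distributions on $Y$, and let $r$ be any reward function. Then
$$|V^\star(P(\varphi,q);r)-V^\star(P(\varphi,q');r)|\le\alpha D.$$
If moreover $q'\le(1+\kappa)q$ and $q\le(1+\kappa)q'$ entrywise, the difference is at most $\alpha\kappa D$.

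*Proof.* The optimal value at $s_{\rm wait}$ is a maximum of terms that depend on $q$ only through an additive term $V_h^\star(s_{\rm fork})$. Since $s_{\rm wait}$ is entered with probability $\alpha$, it suffices to prove the bounds $D$ and $\kappa D$ for each $V_h^\star(s_{\rm fork})$. If $h+D>H$, this value does not depend on $q$, so assume $h+D\le H$.

For $z\in Z$, let $g(z)=V^\star_{h+D}(z)$, which does not depend on $q$. Put
$$g_{\max}=\max_{z\in Z}g(z),\qquad g_{\rm var}=\max_i\frac{g(z_i)+g(\bar z_i)}2\le g_{\max}.$$
The best value $R$ obtained with an odd action at the fork does not depend on $q$. As rewards are nonnegative,
$$R\ge\tfrac{10}{11}g_{\max}+\tfrac1{11}g_{\rm var}.$$
The best value obtained with an even action has the form $\max_j\{u_j+\frac1{11}q_jg\}$, where $j$ ranges over the hard triples of step $h+D-1$. The term $u_j$ collects the rewards of steps $h,\dots,h+D-1$ and the value of the literal reached through a clause. It does not depend on $q$, and
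$$u_j\le D+\frac{10}{11}\cdot\frac1m\sum_{\text{clauses }\Gamma}\ \max_{z\in\Gamma}g(z).$$

Define an assignment by declaring false, for each variable, a literal with the smaller value of $g$. Every false literal satisfies $g(z)\le g_{\rm var}$, and at least $m/10$ clauses contain only false literals. The average over clauses is therefore at most $\frac9{10}g_{\max}+\frac1{10}g_{\rm var}$. This gives $u_j\le D+R-\frac1{11}g_{\max}$, that is,
$$u_j+\tfrac1{11}q_jg\le R+D-\tfrac1{11}q_j(g_{\max}-g).\tag{6}$$
Thus $V^\star_h(s_{\rm fork})\in[R,R+D]$ for every $q$, which proves the first claim.

For the second claim, by symmetry it suffices to show that passing from $q$ to $q'$ lowers the value by at most $\kappa D$. This is clear if the value under $q$ is $R$. Otherwise it is attained by some $j$, and (6) forces $\frac1{11}q_j(g_{\max}-g)\le D$. Then
$$\tfrac1{11}(q_jg-q'_jg)=\tfrac1{11}(q'_j-q_j)(g_{\max}-g)\le\tfrac\kappa{11}\,q_j(g_{\max}-g)\le\kappa D.\qquad∎$$

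Fix $P=P(\varphi,q)\in\mathcal M_S$, and let $\mu_j$ be the probability that one episode of RF-Gap visits $j$. The following lemma is proved in Appendix B.

**Lemma 4.** Every reachable triple $j=(h,s,a)$ falls in one of three groups.

1. If $s\in\{s_1,s_{\rm out}\}$, then $\mu_j\ge c/A$.
2. If $s\in Z$ or $(s,a)=(s_{\rm wait},0)$, then $\mu_j\ge c\alpha/(SA)$.
3. Otherwise $\mu_j\ge c\alpha/(SAH)$, and even $\mu_j\ge c\alpha/(kAH)$ if $s\in\{s_{\rm L},s_{\rm R},v_1,\dots,v_k\}$.

A trajectory contains at most $D+1$ triples of the third group.

Let $t$ be the first integer with $t\ge C_1\beta_tT_0$, for a large absolute constant $C_1$. Then $t\le CT_0\log(SAHT_0/\delta)$. In both cases of the theorem, (2) implies
$$\frac{SAH}\alpha\le\frac{SAH^2D}\varepsilon\le8T_0,\qquad\frac{\alpha SAH^2}{\varepsilon^2}\le T_0.\tag{7}$$
For the analysis, let sampling continue after $\tau$. Each $n_j$ is binomial, so $\mathbb P(n_j<t\mu_j/2)\le e^{-t\mu_j/8}$. By Lemma 4, (7) and a union bound, with probability at least $1-\delta/4$ every reachable triple satisfies
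$$b_j\le\frac{2\beta_t}{t\mu_j}<\frac1{18}.$$
We work on the intersection of this event with $\mathcal E$, and fix $P'\in\mathcal C^t$.

**Step 1: $P'$ is close to a kernel of the form $P(\varphi,q')$.** For reachable hard $j$, let $q'_j=p'_j(\cdot\,|\,Y)$. For the other hard $j$, let $q'_j=q_j$. Put $P''=P(\varphi,q')$. Since each $q_j$ has full support on $Y$, every triple reachable under $P''$ is reachable under $P$.

We apply (3) to $I=Y$ at hard triples, and to the singletons in the support of $p_j$ elsewhere. This shows that $q'$ is well defined and that
$$\mathrm{TV}(p'_j,p''_j)\le\begin{cases}18b_j&\text{if $j$ is deterministic or hard},\\ 8\sqrt{\alpha b_j}+36b_j&\text{at }s_1,\\ 4\sqrt{(k+1)b_j}+18(k+1)b_j&\text{at }s_{\rm L},\ s_{\rm R}\text{ and the }v_i.\end{cases}$$
A trajectory meets the last case at most twice. It meets the second and third groups of Lemma 4 only if it enters $s_{\rm wait}$, which has probability $\alpha$. Summing along the trajectory and using $k^2H\le S$, we get for every policy
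$$\mathbb E^{\pi,P''}\Big[\sum_{h<H}\mathrm{TV}(p'_{j_h},p''_{j_h})\Big]\le C\Big(\frac{SAHD\beta_t}{t}+\sqrt{\frac{\alpha SA\beta_t}{t}}\Big).$$
By (7), this is at most $\varepsilon/(8H)$ when $C_1$ is large. Hence (4) gives $|V^\star(P';r)-V^\star(P'';r)|\le\varepsilon/8$ for all $r$.

**Step 2: $P''$ and $P$ have close optimal values.** If $\varepsilon\ge8\alpha D$, the first claim of Lemma 3 gives $|V^\star(P'';r)-V^\star(P;r)|\le\varepsilon/8$.

Otherwise, let $\kappa=\varepsilon/(8\alpha D)<1$. For reachable hard $j$ and $y\in Y$, inequality (3) and $q_j(y)\ge1/(2K)$ give
$$\Big|\frac{p'_j(y)}{q_j(y)}-1\Big|\le4\sqrt{2Kb_j}+36Kb_j\le\frac\kappa3,$$
because $Kb_j\le CS^2AH\beta_t/(\alpha t)\le C\kappa^2/C_1$. After conditioning on $Y$, both $q'_j(y)/q_j(y)$ and its inverse are at most $(1+\kappa/3)/(1-\kappa/3)\le1+\kappa$. The second claim of Lemma 3 again gives the bound $\varepsilon/8$.

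The two steps and (5) yield $\Delta^t(r)\le\varepsilon/2$ for all $r$. Thus $\tau\le t$ on an event of probability at least $1-3\delta/4$. ∎

### 4.4 Proof of Theorems 2 and 3

Let $G=\lfloor H/2\rfloor\ge H/3$ and $\zeta=300\varepsilon/(\alpha H)\le1/2$. Let $J$ be the set of hard triples whose step satisfies $D+2\le h\le H-G$. By (2), $|J|\ge KAH/4$.

For a possibly randomized and history-dependent policy $\pi$, and a hard triple $j$, define
$$\omega_j(\pi)=\frac{11}\alpha\,\mathbb P^\pi(j\text{ is visited}).$$
A trajectory visits at most one hard triple. So these numbers do not depend on the transitions at hard triples, and their sum is at most $1$. The *target* of $\pi$ is the unique $j\in J$ with $\omega_j(\pi)>1/2$ if there is one, and a symbol $*$ otherwise. For each $j\in J$, some deterministic policy has $\omega_j=1$.

**A decoding problem.** Label the states of $Y$ as $y_{i,\pm1}$ for $i\in[d]$. Given $\sigma=(\sigma_j)_{j\in J}$ with $\sigma_j\in\{-1,0,1\}^d$, set $\sigma_j=0$ for the other hard triples, and let
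$$q^\sigma_j(y_{i,\pm1})=\frac{1\pm\zeta\sigma_{j,i}}K\ge\frac1{2K}.$$
Write $\langle u,u'\rangle=\frac1d\sum_iu_iu'_i$. A vector $u\in\{\pm1\}^d$ *points to* $j\in J$ if $\langle u,\sigma_j\rangle\ge7/8$ and $\langle u,\sigma_{j'}\rangle\le3/8$ for all $j'\ne j$.

A *decoder for $\varphi$* is an algorithm that outputs a map $\hat\jmath:\{\pm1\}^d\to J\cup\{*\}$ with the following guarantee. On every $P(\varphi,q^\sigma)$, with probability at least $1-\delta$, it stops and $\hat\jmath(u)=j$ whenever $u$ points to $j$.

Let $\nu$ be the point mass at $\sigma=0$ if $\log(1/\delta)\ge S$, and the uniform distribution on $(\{\pm1\}^d)^J$ otherwise. The next two lemmas are proved in Appendix B.

**Lemma 5.** Let $P=P(\varphi,q)$. For each $j\in J$, let $P^j$ be obtained by replacing $q_j$ with a distribution $\tilde q_j$ on $[S]$ such that $\mathrm{KL}(q_j,\tilde q_j)\le\lambda$. Suppose that on each $P^j$ an algorithm stops and outputs $j$ with probability at least $1-\delta$. Then
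$$\mathbb P_P\Big(\tau\le\frac{|J|\log(1/\delta)}{10\alpha\lambda}\Big)\le\frac14.$$

**Lemma 6.** For every $\varphi$, a decoder for $\varphi$ run on $P(\varphi,q^\sigma)$ with $\sigma\sim\nu$ satisfies $\mathbb P(\tau\le T_1)\le1/4$.

When the formula is satisfiable, suitable rewards make the hard triples decisive.

**Lemma 7.** If $\varphi$ is satisfiable, every $(\varepsilon,\delta)$-PAC algorithm for RFE yields a decoder for $\varphi$ with the same stopping time.

*Proof.* Fix a satisfying assignment. Let $r^u$ equal $1$ during the last $G$ steps at the true literals and at the states $y_{i,u_i}$, and $0$ everywhere else.

From $s_{\rm R}$, a rewarded sink is reached with probability at most $\frac{10}{11}+\frac1{22}=\frac{21}{22}$. From $s_{\rm L}$, the clauses contribute at most $\frac{10}{11}$. A hard triple $j$ leads to a rewarded sink with probability $(1+\zeta\langle u,\sigma_j\rangle)/2$. Since $\alpha\sum_j\omega_j(\pi)$ is at most the probability of visiting $s_{\rm L}$, every policy satisfies
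$$V^\pi(P(\varphi,q^\sigma);r^u)\le\frac{\alpha G}{22}\Big(21+\zeta\sum_{j\in J}\omega_j(\pi)\langle u,\sigma_j\rangle\Big).\tag{8}$$
Equality holds for a policy that has $\omega_j=1$ for some $j\in J$ and selects a true literal in every clause.

Suppose that $u$ points to $j$, and let $x=\langle u,\sigma_j\rangle\ge7/8$. If $\omega_j(\pi)\le1/2$, the sum in (8) is at most $x/2+3/16\le x-1/4$. The policy then loses at least $\alpha G\zeta/88\ge300\varepsilon/264>\varepsilon$. So every $\varepsilon$-optimal policy has target $j$, and we let $\hat\jmath(u)$ be the target of $\hat\pi_{r^u}$. ∎

*Proof of Theorem 2.* We use the following result of Håstad (2001). For every $\xi>0$, among formulas with three literals per clause, it is NP-hard to distinguish the satisfiable ones from those in which no assignment satisfies more than a fraction $7/8+\xi$ of the clauses. With $\xi=1/40$, the latter formulas are far from satisfiable.

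Suppose that an efficient PAC algorithm satisfies $\mathbb P_P(\tau\le T_1)\ge1/2$ for all large $S$ and all $P\in\mathcal M_S$. Given a formula $\varphi$ with at most $N$ variables and clauses, take $S=\lceil N^{2/\eta}\rceil$. Then $k\ge N$, and we pad $\varphi$ with unused variables. Draw $\sigma\sim\nu$, simulate the algorithm on $P(\varphi,q^\sigma)$ for $\lfloor T_1\rfloor$ episodes, and record whether it has stopped.

If $\varphi$ is far from satisfiable, the MDP belongs to $\mathcal M_S$, so the algorithm stops with probability at least $1/2$. If $\varphi$ is satisfiable, Lemmas 6 and 7 show that it stops with probability at most $1/4$.

The simulation never computes the output of the algorithm. The number $T_1$ is polynomial in $N$, and the rational transitions can be sampled in polynomial time with total error at most $1/100$. A constant number of repetitions therefore distinguishes the two cases, and $\mathrm{NP}\subseteq\mathrm{BPP}$.

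For the converse, $\Delta^t(r)$ is computable exactly in polynomial time for each $r\in\mathcal R$ (Appendix C). Whether some $r\in\mathcal R$ has $\Delta^t(r)>\varepsilon/2$ is thus a question in NP. If $\mathrm{NP}\subseteq\mathrm{BPP}$, we can answer it after episode $t$ in polynomial time with error probability $\delta/(8t^2)$. These errors sum to less than $\delta/4$, and the proof of Theorem 1 used a failure probability of only $3\delta/4$. ∎

*Proof of Theorem 3.* (a) Let $z^*$ be a spare state. Let $r$ equal $1$ at $z^*$ during the last $G$ steps, and $0$ elsewhere. Define $P^j$ by letting $\tilde q_j$ move to $z^*$ with probability $\zeta$ and follow $q_j$ otherwise. Then $\mathrm{KL}(q_j,\tilde q_j)=-\log(1-\zeta)\le2\zeta$.

We have $V^\pi(P^j;r)=\alpha G\zeta\,\omega_j(\pi)/11$ and $\alpha G\zeta/22>\varepsilon$. Hence every $\varepsilon$-optimal policy in $P^j$ has target $j$. Lemma 5 with $\lambda=2\zeta$ gives the threshold $|J|H\log(1/\delta)/(6000\varepsilon)$, which has the stated order.

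(b) Fix a formula $\varphi$ that is far from satisfiable. Let $r^u$ reward only the states $y_{i,u_i}$ during the last $G$ steps. A deterministic policy $\pi^j$ with $\omega_j=1$ has value $\frac{\alpha G}{22}(1+\zeta\langle u,\sigma_j\rangle)$. If $u$ points to $j$, this exceeds the value of every other $\pi^{j'}$ by at least $\alpha G\zeta/44>\varepsilon$. So $\hat\jmath(u)=\arg\max_{j\in J}V^{\pi^j}(\hat P;r^u)$ is a decoder. Lemma 6 and averaging over $\sigma$ conclude the proof. ∎

## 5 All Rewards versus a Single Reward

Kaufmann et al. (2021) ask how the complexities of RFE and BPI differ. In the worst case, at fixed confidence, they differ by a factor $S$ for statistical reasons. On $\mathcal M_S$, a gap appears for a different reason.

**Corollary 1.** For any list of polynomially many reward functions with rational values of polynomial size, there is an efficient algorithm with the following properties. On every MDP, with probability at least $1-\delta$, it returns an $\varepsilon$-optimal policy for each reward in the list. On $\mathcal M_S$, it obeys the sample complexity bound of Theorem 1.

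*Proof.* Run RF-Gap with the maximum in the stopping rule restricted to the rounded rewards of the list. This is efficient by Appendix C, correct by the proof of Lemma 2, and stops no later than RF-Gap. ∎

The sampling and planning rules of RF-Gap both take polynomial time, and its data do not depend on the reward. After $\tilde O(T_0\log(1/\delta))$ episodes on $\mathcal M_S$, an efficient agent can therefore answer any reward presented to it and certify that answer. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, it cannot in general certify in advance that it will always be able to do so.

| Problem on $\mathcal M_S$ | $\varepsilon=1$, $\alpha=1/(8D)$ | $\varepsilon\le1$, $\alpha=1/2$ |
|---|---|---|
| BPI, efficient | $\tilde O(SAH^2)$ | $\tilde O(S^2AH/\varepsilon^2)$ |
| RFE, unrestricted | $\tilde\Theta(SAH^2)$ | $\tilde O(S^2AH/\varepsilon^2)$ |
| RFE, efficient (if $\mathrm{NP}\not\subseteq\mathrm{BPP}$) | $\tilde\Theta(S^2AH^3)$ | $\tilde\Theta(S^2AH^3/\varepsilon^2)$ |
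| Estimation, unrestricted | $\tilde\Theta(S^2AH^3)$ | $\tilde\Theta(S^2AH^3/\varepsilon^2)$ |

*Table 1: Episodes needed on $\mathcal M_S$, for fixed $\delta$, by algorithms that are PAC on all MDPs. The upper bounds in the last two rows are those of RF-Express. The lower bounds in the third row hold for infinitely many $S$.*

**Open questions.** In the second column, we have not determined the unrestricted complexity, and the gap may exceed $H^2$. We also do not know the largest possible gap over all families of MDPs. Finally, Al-Marjani et al. (2023b) ask whether their instance-dependent lower bound for BPI can be attained efficiently. Our argument does not address that question, because its hardness comes from the quantifier over rewards.

## 6 Conclusion

A stopping rule that bounds the gap between optimistic and pessimistic optimal values can use about $SH$ times fewer episodes than any rule that bounds the estimation error. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient PAC algorithm obtains more than a polylogarithmic part of this gain on our family. For $\varepsilon=1$ and a logarithmic horizon, RF-UCRL is then optimal on the family among efficient algorithms, up to logarithmic factors, although it uses about $S$ times more episodes than are statistically necessary.

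## Appendix A: The High Probability Event

*Proof of Lemma 1.* Let $\hat x_n$ be the mean of $n$ independent Bernoulli variables with parameter $x$, and let kl denote the binary relative entropy. Proposition 1 of Jonsson et al. (2020), for two categories, states that
$$\mathbb P\Big(\exists n\ge1:\ n\,\mathrm{kl}(\hat x_n,x)>\log(1/\delta')+\log(e(1+n))\Big)\le\delta'.$$
Take $\delta'=\delta/(2S^3AH)$ and a union bound over all triples and the at most $S^2$ intervals. With probability at least $1-\delta/2$, whenever $n_j>0$, the numbers $\hat x=n_j(I)/n_j$ and $x=p_j(I)$ satisfy
$$(\sqrt{\hat x}-\sqrt x)^2+(\sqrt{1-\hat x}-\sqrt{1-x})^2\le\mathrm{kl}(\hat x,x)\le b_j.$$
With $\hat v=\min\{\hat x,1-\hat x\}$, this gives $|x-\hat x|\le2\sqrt{\hat vb_j}+b_j$. Hence $p_j\in\mathcal C_j^t$. When $n_j=0$, the region is the whole simplex.

Now let $v=\min\{x,1-x\}$. Every $p'\in\mathcal C^t_j$ satisfies $|p'(I)-\hat x|\le w$, where $w=2\sqrt{\hat vb_j}+3b_j$. On $\mathcal E$ we have $\hat v\le v+w$, so $(\sqrt{\hat v}-\sqrt{b_j})^2\le v+4b_j$ and $\sqrt{\hat v}\le\sqrt v+3\sqrt{b_j}$. Therefore $|p'(I)-x|\le2w\le4\sqrt{vb_j}+18b_j$. ∎

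## Appendix B: Proof of Auxiliary Lemmas

### B.1 Proof of Lemma 4

With probability at least $1/3$ we have $\ell=2$, and all actions are random. This gives the bound for the first group, since $1-\alpha\ge1/2$.

Sinks are reachable only at steps $h\ge D+2$. Given $\ell=2$, the agent is at the root of the selector over $Z$ at step $5$ with probability at least $\alpha\cdot\frac12\cdot\frac12\cdot\frac{10}{11}$. It then enters any given sink at step $D+2$ with probability at least $1/S$, and remains there. Given $\ell=H$, each triple $(h,s_{\rm wait},0)$ with $h\ge2$ is visited with probability $\alpha$. This proves the bound for the second group.

A reachable triple of the third group determines the step at which the agent leaves $s_{\rm wait}$, and $\ell$ equals that step with probability at least $1/(3H)$. Given this, each of $s_{\rm wait},s_{\rm fork},s_{\rm L},s_{\rm R}$ is visited at the required step with probability at least $\alpha/4$. From $s_{\rm L}$ or $s_{\rm R}$, random actions reach a given selector node or state of $X$ with probability at least $c/S$, and a given $v_i$ with probability at least $1/(22k)$. The action contributes a factor of at least $1/(2A)$.

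Finally, a trajectory meets the third group only at the step where it leaves $s_{\rm wait}$ and during the next $D$ steps. ∎

### B.2 Proof of Lemma 5

For two probability measures and an event $E$, the data processing inequality gives
$$\mathbb P(E)\log\frac1{\mathbb Q(E)}\le\log2+\mathrm{KL}(\mathbb P,\mathbb Q).\tag{9}$$
Let $T$ be the integer part of the threshold in the lemma. We apply (9) to the laws, under $P$ and $P^j$, of the internal randomness and the first $\min\{\tau,T\}$ episodes. Let $N_j$ be the number of visits to $j$ in these episodes. Let $E_j$ be the event that $\tau\le T$ and the output differs from $j$.

Under $P^j$, the event $E_j$ has probability at most $\delta$. The chain rule for relative entropy yields
$$\mathbb P_P(E_j)\log(1/\delta)\le\log2+\lambda\,\mathbb E_P[N_j].$$
We have $\sum_j\mathbb E_P[N_j]\le\alpha T$ and $\sum_j\mathbb P_P(E_j)\ge(|J|-1)\,\mathbb P_P(\tau\le T)$. Summing over $j$ and using $\delta\le2^{-10}$,
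$$\mathbb P_P(\tau\le T)\le\frac{|J|}{|J|-1}\Big(\frac1{10}+\frac1{10}\Big)\le\frac14.\qquad∎$$

### B.3 Proof of Lemma 6

Note first that $|J|/(\alpha\zeta^2)\ge c\,\alpha SAH^3/\varepsilon^2$.

**The case $\log(1/\delta)\ge S$.** Let $P$ correspond to $\sigma=0$. Let $P^j$ correspond to $\sigma_j=(1,\dots,1)$, with all other vectors zero. In $P^j$, the vector $u=(1,\dots,1)$ points to $j$. The divergence at $j$ is $-\frac12\log(1-\zeta^2)\le\zeta^2$. Lemma 5, with output $\hat\jmath(u)$ and $\lambda=\zeta^2$, proves the claim when $c_0$ is small enough.

**The case $\log(1/\delta)<S$.** We use a standard consequence of McDiarmid's inequality (McDiarmid, 1989). If $F,F'\subseteq\{\pm1\}^d$ are at Hamming distance at least $\rho$, the product of their uniform measures is at most $e^{-\rho^2/d}$. Indeed, if $\bar\rho$ is the mean distance to $F$, the two measures are at most $e^{-2\bar\rho^2/d}$ and $e^{-2(\rho-\bar\rho)_+^2/d}$.

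By Hoeffding's inequality, except with probability $|J|^2e^{-d/32}\le1/20$, we have $\langle\sigma_j,\sigma_{j'}\rangle\le1/4$ for all $j\neq j'$. In that case, every $u$ in the Hamming ball $B(\sigma_j)$ of radius $d/16$ points to $j$. Define
$$E=\{\tau\le T_1,\text{ and }\hat\jmath\text{ equals }j\text{ on }B(\sigma_j)\text{ for every }j\in J\}.$$
The decoding guarantee gives $\mathbb P(E)\ge\mathbb P(\tau\le T_1)-\delta-1/20$.

Here $\mathbb P$ is the joint law of $\sigma$, the internal randomness and the first $\min\{\tau,\lfloor T_1\rfloor\}$ episodes. Let $\mathbb Q$ be the corresponding law when $\sigma\sim\nu$ but the algorithm runs on $P(\varphi,q^0)$. Since $\mathrm{KL}(q_j^\sigma,q_j^0)\le\zeta^2$, the chain rule gives $\mathrm{KL}(\mathbb P,\mathbb Q)\le\alpha T_1\zeta^2$.

Under $\mathbb Q$, given the output, the vectors $\sigma_j$ are independent and uniform. The sets $\hat\jmath^{-1}(j)$ are disjoint, so all but at most one of them have measure at most $1/2$. For such a set, the centers of the balls it contains are at distance at least $d/16$ from its complement. These centers therefore have measure at most $2e^{-d/256}\le e^{-d/512}$. It follows that
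$$\mathbb Q(E)\le e^{-d(|J|-1)/512}\le e^{-d|J|/1024}.$$
By (9),
$$\mathbb P(E)\le\frac{1024\,(\log2+\alpha T_1\zeta^2)}{d|J|}\le\frac18$$
for small $c_0$ and large $S$, because $T_1\le2c_0\,\alpha S^2AH^3/\varepsilon^2$. Hence $\mathbb P(\tau\le T_1)\le\frac18+\frac1{20}+\delta\le\frac14$. ∎

## Appendix C: Computing the Confidence Bounds

Each $\mathcal C_j^t$ is a nonempty polytope described by $O(S^2)$ constraints with integer coefficients of polynomial size. For a given $r\in\mathcal R$, each of the two recursions solves at most $SAH$ linear programs over these polytopes.

Every optimum is attained at a vertex, whose coordinates have a common denominator of polynomial size regardless of the objective. All values in a recursion lie in $[0,H]$, and their denominators divide the product of $\lceil2H/\varepsilon\rceil$ and at most $SAH$ such vertex denominators. They therefore have polynomial size. Consequently, $\Delta^t(r)$ and the pessimistic policy can be computed exactly in time polynomial in $S$ and $t$.
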